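# On the uniqueness of solutions to evolution quasi-variational inequalities with causal gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-variational inequalities for $\partial_t-\nu\Delta$, $\nu\ge0$, with the constraint $|\nabla u(t)|\le\Phi(u(t))$ are studied on smooth bounded domains of dimension $N\ge2$, for smooth nonlocal maps $\Phi$. Under a non-degeneracy condition on $\Phi'$ at a smooth, strictly feasible initial state, a forcing term is constructed for which there are two strong solutions. The condition allows arbitrarily small Lipschitz constants of $\Phi$. The forcing term is bounded if $\nu>0$ and of class $C^\infty$ if $\nu=0$. For smooth, weakly coupled bounds of the separated form $\Gamma(u(t))\phi$ a characterization follows: solutions are unique for all data if and only if $\Gamma$ depends on feasible states only through their total mass.

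**Mathematics Subject Classification:** 35A02, 35K86, 47J20, 49J40

**Keywords:** Quasi-variational inequality, gradient constraint, causal constraint, non-uniqueness, sweeping process

## 1. Introduction

Evolution quasi-variational inequalities (QVIs) with gradient constraints go back to Prigozhin's models of type-II superconductors and sandpiles [13], [14]. In these models the slope of the state may not exceed a threshold which depends on the state itself. Existence of solutions is known in many settings; see [6], [8], [9], [11], [15] and the survey [16].

Uniqueness is much less understood. For nonlocal thresholds the principal tool is the contraction argument of Hintermüller and Rautenberg [5], [7]. It applies to bounds $\Gamma(u)\phi$, where $\phi$ is a fixed function and $\Gamma(u)$ is a single number computed from the whole trajectory. It gives uniqueness if the forcing term or the Lipschitz constant of $\Gamma$ is small. Rodrigues and Santos developed the method in [16, Section 3.5] and recently for thick fluids in [17].

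Such a bound uses the future of the solution, whereas the thresholds of the physical models are causal. In [7, Section 3.1] it is proposed to approximate causal bounds by applying the contraction argument on short time intervals. In [7, Section 6] the conditions under which causal constraints give unique solutions are singled out as a question of "paramount importance".

The abstract theory does not settle this question. Brokate, Krejčí and Schnabel [3] prove uniqueness at weak coupling for rate-independent QVIs whose constraint sets have nonempty interior and a sufficiently smooth Minkowski functional. They also show that this smoothness cannot be dropped in general. Ballard [1] gave an example of non-uniqueness in quasi-static contact with arbitrarily small friction. Gradient constraint sets have empty interior in $L^2$, and neither example concerns them.

In this paper we show that, for bounds depending on the present state, neither weak coupling nor small data ensures uniqueness. The simplest instance is
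$$|\nabla u(t,x)|\le j\Big(\int_\Omega k(x')u(t,x')\,dx'\Big),\qquad u(0)=0,$$
where $j$ is smooth and positive, $j'(0)\ne0$, and $k$ is smooth. If $k$ is constant and $\sup|j'|$ is small, there is at most one solution. For *every* non-constant $k$, and however small $j'$ is, there are forcing terms, arbitrarily small in $L^2(0,T;H^{-1}(\Omega))$, with two solutions. This holds for the heat operator with bounded forcing terms, and for the critical-state model without diffusion with $C^\infty$ forcing terms. The construction also covers non-separated bounds, such as functions of a local average of $u(t)$. For smooth separated bounds at weak coupling it leads to a necessary and sufficient condition for uniqueness. To our knowledge these results are new.

Several ingredients are borrowed. The uniqueness proof combines the rescaling of [5], [7], the classical $L^1$ truncation argument (see [2]), and the idea from [3] of estimating the variation in time of the feedback. In the counterexamples, the cascade of scales accumulating at one instant is in the tradition of Pliś [12], and Lemma 4.1 is a form of the chattering argument of control theory. The main new ingredient is the amplification mechanism of Section 4.3.

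Section 2 formulates the problem. Section 3 states the non-uniqueness theorem and proves the uniqueness theorem and the characterization. The non-uniqueness theorem is proved in Sections 4 and 5, and Section 6 lists what remains open.

### 1.1. Notation

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with $C^\infty$ boundary, $\mathrm I=(0,T)$ with $T<\infty$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $\mathbb T=\mathbb R/\mathbb Z$. The norm of a Banach space $X$ is $|\cdot|_X$. "Smooth" means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line. For $g\ge0$ we put
$$\mathbf K(g):=\{v\in V:|\nabla v|\le g\text{ a.e. in }\Omega\}.$$

## 2. Problem formulation

We assume that the map $\Phi:H\to C^\infty(\bar\Omega)$ has the following properties.

**H1.** $\Phi(v)>0$ on $\bar\Omega$ for all $v$, and $\Phi:H\to C^l(\bar\Omega)$ is smooth for every $l$.

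**H2.** $(\Phi'(v)w)(x)=\int_\Omega k(v;x,x')w(x')\,dx'$, where $k$ and $\mathbf k:=\nabla_{x'}k$ are continuous on $H\times\bar\Omega\times\bar\Omega$.

A state $v$ is *feasible* if $v\in\mathbf K(\Phi(v))$. It is *smooth and strictly feasible* if $v\in V\cap C^\infty(\bar\Omega)$ and $|\nabla v|<\Phi(v)$ on $\bar\Omega$. Let $\nu\ge0$ and $f\in L^2(\mathrm I;H)$, and let $u_0$ be feasible.

**Problem (P).** Find $u\in H^1(\mathrm I;H)$ such that $u(0)=u_0$, $u(t)$ is feasible for all $t$, and for a.e. $t$
$$\int_\Omega(\partial_tu-f)(v-u)+\nu\nabla u\cdot\nabla(v-u)\,dx\ge0,\qquad\forall v\in\mathbf K(\Phi(u(t))).\tag{P}$$

For $\nu=1$ and $u_0=0$, integration in time shows that such a $u$ solves both the strong and the weak problem of [7] with $\mathcal A=-\Delta$. For $\nu=0$, (P) is the critical-state model with a nonlocal threshold.

### 2.1. Typical constraint maps

*Separated type.* Let $\Phi(v)=\Gamma(v)\phi$, where $\phi\in C^\infty(\bar\Omega)$ and $\Gamma\in C^\infty(H)$ are positive, and the $H$-gradient $k_v$ of $\Gamma$ at $v$ depends continuously on $v$ as an element of $C^1(\bar\Omega)$. Then H1 and H2 hold with $\mathbf k(v;x,x')=\phi(x)\nabla k_v(x')$.

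The set $\mathbf K(\phi)$ is weakly compact, symmetric and closed under pointwise maxima. It therefore has a largest element $v_\phi$, and
$$M_\phi:=\int_\Omega v_\phi\,dx=\max\{|v|_{L^1}:v\in\mathbf K(\phi)\}.$$

*Local averages.* Let $\Phi(v)(x)=j\big(\int_\Omega k_0(x-x')v(x')\,dx'\big)$, with $j>0$ and $k_0$ smooth. This describes a critical current that depends on a local average of the magnetic field. Here H1 and H2 hold, and $\mathbf k(0;x,x')=-j'(0)\nabla k_0(x-x')$.

## 3. Conditions for (P) to have at most one solution

We begin with the main result.

**Theorem 3.1.** *Suppose that H1 and H2 hold and that $u_0$ is smooth and strictly feasible. Suppose that there are $x_1,x_2\in\Omega$, possibly equal, with*
$$\mathbf k(u_0;x_1,x_2)\ne0\quad\text{and}\quad\mathbf k(u_0;x_2,x_1)\ne0.\tag{1}$$
*Then for all $T,\varepsilon>0$ there is an $f$ with $|f+\nu\Delta u_0|_{L^2(\mathrm I;V')}<\varepsilon$ for which* (P) *has two distinct solutions $u_1,u_2$. Moreover:*

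(i) *if $\nu=0$, then $f,u_1,u_2\in C^\infty([0,T]\times\bar\Omega)$;*

(ii) *if $\nu>0$, then $f$, $\partial_tu_i$ and $D_x^2u_i$ are bounded.*

The proof is given in Sections 4 and 5.

**Remark 1.** Condition (1) does not involve the size of $\Phi'$. For a separated bound it says that $k_{u_0}$ is not constant. For a sum $\sum_i\Gamma_i(v)\phi_i$ of separated bounds it holds if $\sum_i\phi_i\nabla k_{i,u_0}\not\equiv0$. For local averages it holds at $u_0=0$ if $j'(0)\ne0$ and $k_0$ is even and not constant on $\Omega-\Omega$.

In the opposite direction, a separated bound may depend weakly on the present mass, and with arbitrary strength on integrals over the past.

**Theorem 3.2.** *Let $\phi$ be as in Section 2.1, let $b\in C^1([0,T]^2\times\bar\Omega;\mathbb R^l)$, and let $j\in C^2(\mathbb R\times\mathbb R^l)$ be positive. In* (P)*, replace $\Phi(u(t))$ by $\gamma_u(t)\phi$, where*
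$$\gamma_u(t):=j\Big(\int_\Omega u(t)\,dx,\ \int_0^t\!\!\int_\Omega b(t,s,x)u(s,x)\,dx\,ds\Big).$$
*If $L:=\sup|\partial_1j|$ satisfies $LM_\phi<1$, then there is at most one solution.*

*Proof.* Let $u_1,u_2$ be solutions. The functions $\gamma_i:=\gamma_{u_i}$ belong to $H^1(\mathrm I)$ and are bounded away from zero. Put
$$z_i=u_i/\gamma_i\in\mathbf K(\phi),\qquad v=z_2-z_1,\qquad\gamma=\gamma_2-\gamma_1,\qquad m=\int_\Omega(u_2-u_1)\,dx,$$
and $Y(t)=\sup_{s\le t}(|v(s)|_{L^1}+|\gamma(s)|)$. Below, $a$ denotes various nonnegative functions in $L^1(\mathrm I)$. Since $u_2-u_1=\gamma_2v+\gamma z_1$, the chain rule gives
$$|\gamma'|\le L|m'|+aY.\tag{2}$$
Write $\partial_tv=R+E$, where
$$R=\frac{\partial_tu_2-f}{\gamma_2}-\frac{\partial_tu_1-f}{\gamma_1},\qquad E=f\Big(\frac1{\gamma_2}-\frac1{\gamma_1}\Big)-\frac{\gamma'}{\gamma_2}z_2-\gamma_1'\Big(\frac{z_2}{\gamma_2}-\frac{z_1}{\gamma_1}\Big).$$
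Then
$$|E|_{L^1}\le\frac{M_\phi|\gamma'|}{\gamma_2}+aY,\qquad\Big|\int_\Omega R\,dx\Big|\ge\frac{|m'|}{\gamma_2}-aY.\tag{3}$$

For $\delta>0$, let $v_\delta$ be either $\min(v^+,\delta)$ or $-\min(v^-,\delta)$. Then $z_1+v_\delta$ and $z_2-v_\delta$ lie in $\mathbf K(\phi)$. Test the two inequalities with $\gamma_1(z_1+v_\delta)$ and $\gamma_2(z_2-v_\delta)$, divide by $\gamma_1^2$ and $\gamma_2^2$, and add. This gives $\int Rv_\delta\le-\nu\int|\nabla v_\delta|^2\le0$. Dividing by $\delta$ and letting $\delta\downarrow0$, we obtain
$$\int_{\{v>0\}}R\,dx\le0\le\int_{\{v<0\}}R\,dx.$$
On $\{v=0\}$ we have $\partial_tv=0$ a.e., and so $R=-E$ there. Consequently
$$\frac d{dt}|v|_{L^1}+\Big|\int_\Omega R\,dx\Big|\le|E|_{L^1}.$$
With (2) and (3) this yields
$$\frac d{dt}|v|_{L^1}+\frac{1-LM_\phi}{\gamma_2}|m'|\le aY.$$
As $v(0)=0$ and $\gamma(0)=0$, integration and a second use of (2) give $Y(t)\le\int_0^taY\,ds$. Hence $Y=0$. □

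For separated bounds the two theorems are complementary.

**Corollary 3.3.** *Fix $\nu\ge0$. Let $\Phi=\Gamma\phi$ be of separated type and weakly coupled, in the sense that*
$$\ell:=\sup\{|\Gamma'(v)z|:v\in H,\ z\in\mathbf K(\phi)\}<1.$$
*Then the following are equivalent.*

(a) (P) *has at most one solution for every $f\in L^2(\mathrm I;H)$ and every feasible $u_0$.*

(b) (P) *has at most one solution whenever $u_0$ is smooth and strictly feasible and $f$ is smooth (if $\nu=0$) or bounded (if $\nu>0$).*

(c) *There is a function $j$ with $\Gamma(v)=j(\int_\Omega v\,dx)$ for all feasible $v$.*

*Proof.* Clearly (a) implies (b). Let $\mathcal F$ be the set of those $v$ that belong to $\mathbf K(\gamma\phi)$ for some $\gamma\in[0,\Gamma(v))$, and consider the statement
$$k_v\text{ is constant on }\Omega\text{ for every }v\in\mathcal F.\tag{4}$$

If (b) holds, Theorem 3.1 shows that $k_v$ is constant for all smooth and strictly feasible $v$. Every $v\in\mathcal F$ is an $H$-limit of such states, obtained by mollifying $\operatorname{sign}(v)(|v|-1/n)^+$. Hence (4) holds.

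If (c) holds, let $v\in\mathcal F$ and let $w\in C_c^\infty(\Omega)$ have zero mean. Then $v+sw$ is feasible for small $|s|$, so $\Gamma'(v)w=0$. Again (4) holds.

It remains to deduce (c) and (a) from (4). Define $j(m):=\Gamma(mv_\phi/M_\phi)$. This function is smooth and positive, and $M_\phi|j'|\le\ell$. Let $v\in\mathbf K(\gamma\phi)$ with $\gamma<\Gamma(v)$, and let $m=\int v$. The segment from $v$ to $mv_\phi/M_\phi$ lies in $\mathbf K(\gamma\phi)$ and has constant mass. By (4), the derivative of $\Gamma$ along it vanishes as long as $\Gamma>\gamma$. Thus $\Gamma$ is constant on the segment, and $\Gamma(v)=j(m)$.

If $v$ is merely feasible and $0<s<1$, then $\Gamma(sv)\ge(1-(1-s)\ell)\Gamma(v)>s\Gamma(v)$, so $sv\in\mathcal F$. Letting $s\uparrow1$ proves (c) with this $j$. Theorem 3.2 now gives (a). □

**Remark 2.** In [7, Section 3.1] the critical current of the superconductivity model is approximated by a function of the mean value of the field. At weak coupling this model has at most one solution, and by Corollary 3.3 no other bound of separated type has that property for all data. On the other hand, by Theorem 3.2 any smooth weight $k$ may be used, at any coupling strength, if $\int ku(t)$ is replaced by the lagged average $\tau^{-1}\int_0^te^{-(t-s)/\tau}\int ku(s)\,ds$ with $\tau>0$.

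**Example 3.4.** For $\nu=0$ the constant in Theorem 3.2 is optimal. Let $j=j(m)$ satisfy $LM_\phi=1$ and equal $m/M_\phi$ for $m\ge M_\phi$. Take $u_0=f=v_\phi$. Then $u=\gamma(t)v_\phi$ is a solution whenever $\gamma(0)=1$ and $0\le\gamma'\le1$, because both $\partial_tu-f$ and $v-u$ in (P) are nonpositive.

## 4. A two-scale model for the difference of two solutions

From now on the hypotheses of Theorem 3.1 are in force. We first describe the idea.

Since $f$ may be chosen last, one solution can be steered freely. Suppose that it touches the constraint, with unit gradient direction $\mathbf n$. To first order, the difference $w$ of the two solutions may then evolve by $\partial_tw-\nu\Delta w=\operatorname{div}(\sigma\mathbf n)$, for any $\sigma$ having the sign of $\mathbf n\cdot\nabla w-\Phi'w$.

If $w$ oscillates on a small scale $\kappa$ across the gradient lines, a rotation of $\mathbf n$ by an angle $O(\kappa)$ can change this sign. This permits motions of $w$ that are almost reversible. The small quantity $\Phi'w$ can therefore be made to oscillate any number of times, and each oscillation does some work on $w$. In this section we use this to double $w$ in a limit model. In Section 5 we perform infinitely many doublings in finite time, starting from $w=0$.

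### 4.1. The reference state

We first construct a state that touches the constraint on two small balls. By continuity we may assume $x_1\ne x_2$. Put $\varsigma_1=1$, $\varsigma_2=-1$ and $i'=3-i$. By (1) there are unit vectors $e_i$ with $\varsigma_i\,\mathbf k(u_0;x_{i'},x_i)\cdot e_i<0$. Since $N\ge2$, there are unit vectors $b_i\perp e_i$. Near $x_i$ consider the Cauchy problem
$$|\nabla S|=g,\qquad e_i\cdot\nabla S>0,\qquad S(x)=u_0(x_i)+\theta\,b_i\cdot(x-x_i)\ \text{ if }e_i\cdot(x-x_i)=0.$$

It is non-characteristic for $|\theta|<g(x_i)$. The method of characteristics [4, Section 3.2] provides $r>0$ and an open $C^4$-neighbourhood $\mathcal N$ of $\Phi(u_0)$ with the following property. For small $|\theta|$ and smooth $g\in\mathcal N$ there is a smooth solution $S[\theta,g]$ on the closure of $B:=B_{3r}(x_1)\cup B_{3r}(x_2)$. We take the two closed balls disjoint and contained in $\Omega$. By the smooth dependence of ODEs on parameters, $S[\theta,g]$ is smooth, with values in each $C^l(\bar B)$, in $\theta$ and in any Banach space parameter on which $g$ depends as in H1.

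For $\theta=0$ we have $\nabla S(x_i)=g(x_i)e_i$, $\partial_\theta S(x_i)=0$ and $\nabla\partial_\theta S(x_i)=b_i$. After shrinking $r$ and $\mathcal N$, we therefore have on $\bar B_{3r}(x_i)$, for $\theta=0$,
$$e_i\cdot\nabla(S-u_0)\ge c,\quad|\partial_\theta S|\le1,\quad|\nabla\partial_\theta S|\ge\tfrac12,\quad\varsigma_i\,\mathbf k(v;x,\cdot)\cdot\nabla S<0.\tag{5}$$
The last inequality holds for all $x\in\bar B_{3r}(x_{i'})$ and all $v$ near $u_0$.

Choose a smooth $q$ with $q\Phi(u_0)\in\mathcal N$, such that $q=1$ on the balls $\bar B_r(x_i)$ and $0<q<1$ elsewhere. Choose $\zeta\in C_c^\infty(B;[0,1])$ with $\zeta=1$ on the balls $B_{2r}(x_i)$. There are $c_0>0$ and a closed ball $\mathcal B\subset H$ centred at $u_0$ such that, for $v\in\mathcal B$, we have $q\Phi(v)\in\mathcal N$, (5) holds, and
$$|\nabla u_0|\le\Phi(v)-c_0\ \text{ on }\Omega,\qquad q\Phi(v)\le\Phi(v)-c_0\ \text{ on }\operatorname{supp}\nabla\zeta.$$
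We also arrange that the first two derivatives of $v\mapsto\Phi(v)\in C(\bar\Omega)$ and of $v\mapsto S[0,q\Phi(v)]\in C^1(\bar B)$ are bounded on $\mathcal B$.

Let $\beta$ be smooth, with $0\le\beta'\le1$, $\beta(s)=s$ for $|s|\le1$, and $\beta'(s)=0$ for $|s|\ge2$. For small $\rho>0$ we glue a function $S$ on $B$ to $u_0$ by
$$\mathcal G(S):=u_0+\rho\,\zeta\,\beta\big((S-u_0)/\rho\big).$$
Then $\nabla\mathcal G(S)=(1-\zeta\beta')\nabla u_0+\zeta\beta'\nabla S+\rho\beta\nabla\zeta$. We require $2\rho|\nabla\zeta|\le c_0/2$. If $v\in\mathcal B$ and $|\nabla S|\le q\Phi(v)$, convexity then gives
$$\Phi(v)-|\nabla\mathcal G(S)|\ge\min\{c_0/2,\ \Phi(v)-|\nabla S|\}\quad\text{on }B.\tag{6}$$
Outside $B$ the left-hand side is at least $c_0$.

Put $Z(v):=\mathcal G(S[0,q\Phi(v)])$, so that $|Z(v)-u_0|\le2\rho$. The derivative $Z'(v)$ is that of $v\mapsto S[0,q\Phi(v)]$, multiplied by the function $\pi_v:=\zeta\beta'((S-u_0)/\rho)$. By the first inequality in (5), the support of $\pi_v$ has measure $O(\rho)$. Hence $|\pi_v|_H$ and $|Z'(v)|_{\mathscr L(H)}$ are $O(\sqrt\rho)$. For small $\rho$, the map $Z$ is thus a contraction of $\mathcal B$ into its interior, and
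$$U_\vartheta=(1-\vartheta)u_0+\vartheta Z(U_\vartheta),\qquad0\le\vartheta\le1,$$
defines a family that is smooth in $(\vartheta,x)$. From (6) and the preceding bounds,
$$\Phi(U_\vartheta)-|\nabla U_\vartheta|\ge(1-\vartheta)c_0,\qquad|\partial_\vartheta U_\vartheta|_H+|U_\vartheta-u_0|_V\le C\sqrt\rho,\tag{7}$$
with $C$ independent of $\rho$.

The reference state is $U:=U_1$. Set
$$S_0:=S[0,q\Phi(U)],\qquad\psi:=\partial_\theta S[0,q\Phi(U)],\qquad e:=\nabla S_0/|\nabla S_0|.$$
Differentiation of the eikonal equation in $\theta$ gives $e\cdot\nabla\psi=0$.

Let $\mathcal S$ be the derivative of $v\mapsto S[0,q\Phi(v)]$ at $U$. Define
$$v_1:=(\mathrm{id}-\pi_U\mathcal S)^{-1}(\pi_U\psi)\ \text{ if }\nu=0,\qquad v_1:=0\ \text{ if }\nu>0,\qquad\psi_1:=\mathcal Sv_1.$$
Since $|\psi_1|_{C^1}=O(\sqrt\rho)$, we may assume $|\nabla\psi_1|\le|\nabla\psi|/8$. Then
$$\mu:=\nabla(\psi+\psi_1)\cdot\nabla\psi/|\nabla S_0|>0.$$

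We now fix $\rho$, as small as we wish. Let $D_i\subset B_r(x_i)$ be an open ball around $x_i$ on which $|S_0-u_0|<\rho/2$, and let $D=D_1\cup D_2$. On $D$ we have $U=S_0$, and $\mathcal G(S)=S$ whenever $|S-S_0|\le\rho/2$.

### 4.2. Profiles and moves

A *profile* is a function $W=W(x,y)$ in $C_c^\infty(D\times\mathbb T)$. It is *in $D_i$* if it is supported in $D_i\times\mathbb T$. We write $\langle W\rangle=\int_{\mathbb T}W\,dy$ and $\partial_e=e\cdot\nabla_x$. For a profile $W$ and a pair of profiles $J=(J_1,J_2)$, define
$$h[W]:=\Phi'(U)\langle W\rangle,\qquad F[W]:=(\partial_eW-h[W],\ \partial_yW),\qquad\operatorname{Div}J:=\operatorname{div}_x(J_1e)+\partial_yJ_2.$$
By H2 and (5), the kernel $k_e(x,x'):=-\mathbf k(U;x,x')\cdot e(x')$ satisfies
$$h[\operatorname{Div}J](x)=\int_Dk_e(x,x')\langle J_1\rangle(x')\,dx',\qquad\varsigma_ik_e>0\ \text{ on }\bar D_{i'}\times\bar D_i.\tag{8}$$

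A *box* is a set $Q=B_Q\times A_Q$, where $B_Q\subset D$ is a closed ball and $A_Q\subset\mathbb T$ is a closed arc of length at most $1/4$. A *direction* is a field $d=\iota\,(1,m\mu)$ with constants $\iota\in\{1,-1\}$ and $m\ne0$. A *move* consists of a box $Q$, a direction $d$ and a profile $\sigma\ge0$ supported in $Q$. It takes $W$ to $W+\operatorname{Div}(\sigma d)$, and it is *admissible at $W$* if
$$d\cdot F[W+s\operatorname{Div}(\sigma d)]>0\quad\text{on }Q,\text{ for all }s\in[0,1].\tag{9}$$
We write $W\rightsquigarrow W'$ if finitely many admissible moves lead from $W$ to $W'$.

A field $J$ on $[0,1]\times D\times\mathbb T$ is *aligned* with a continuous field $F$ if it is a finite sum of terms $\chi\Theta$ of the following kind: $\chi\ge0$ is smooth with compact support, $\Theta$ is smooth near $\operatorname{supp}\chi$, and $\Theta\cdot F>0$ on $\operatorname{supp}\chi$. This property survives uniformly small changes of $F$. Any compact interval may take the place of $[0,1]$.

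**Lemma 4.1.** *Let $(W_s)_{0\le s\le1}$ be profiles with $\partial_sW_s=\operatorname{Div}J$, where $J$ is aligned with $F[W_s]$. Then $W_0\rightsquigarrow W_1$.*

*Proof.* Consider one term $\chi\Theta$ and a point of $\operatorname{supp}\chi$. At that point the rays spanned by directions are dense among all rays in $\mathbb R^2$. So $\Theta$ is a combination, with positive coefficients, of two linearly independent directions satisfying $d\cdot F>0$. This remains true nearby, with smooth coefficients.

A partition of unity gives a finite sum $J=\sum_l\sigma_ld_l$. Here $\sigma_l\ge0$ is supported in the product of a compact interval $I_l$ and a box $Q_l$, and $d_l\cdot F[W_s]>0$ on $I_l\times Q_l$.

Divide $[0,1]$ into $n$ equal intervals $E$. For each $E$ in turn, perform the moves $(Q_l,d_l,\int_E\sigma_l\,ds)$ for those $l$ with $I_l\cap E\ne\emptyset$. They lead exactly from $W_{\min E}$ to $W_{\max E}$. All intermediate profiles are within $O(1/n)$ in $C^1$ of every $W_s$ with $s\in E$. Hence the moves are admissible for large $n$. □

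### 4.3. Amplification

The reversible motions mentioned above are the following ones.

**Definition 4.2.** A *piston in $D_i$* is a smooth family $(X_a)_{|a|\le1}$ of profiles in $D_i$ such that:

(i) $\langle X_0\rangle=0$, and $h[X_a]=a\eta$ for a function $\eta$ that is positive on $\bar D_{i'}$;

(ii) $\partial_aX_a=\operatorname{Div}(\chi\Theta)$, where $\chi\ge0$ is smooth with compact support in $[-1,1]\times D_i\times\mathbb T$, $\Theta$ is smooth, and $\Theta\cdot F[X_a]=0$ and $\varsigma_i\Theta_1>0$ on $\operatorname{supp}\chi$.

Let $W$ be a profile in $D_{i'}$. On $\operatorname{supp}\chi$ we have $\Theta\cdot F[X_a+W]=-\Theta_1h[W]$. Lemma 4.1 therefore gives
$$X_a+W\rightsquigarrow X_{a'}+W\qquad\text{if }\ (a'-a)\,\varsigma_i\,h[W]<0\ \text{ on }\bar D_i.\tag{10}$$
Thus an arbitrarily small signal from the other ball drives a piston through its whole range.

**Lemma 4.3.** *Each $D_i$ contains a piston.*

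*Proof.* Take a nonzero profile $X_0$ in $D_i$ with $\langle X_0\rangle=0$. Then $\partial_yX_0>0$ at some point. The map $(x,y)\mapsto(x,X_0(x,y))$ is a diffeomorphism of a neighbourhood $O$ of this point onto the product of a ball and an interval. Write its inverse as $(x,\xi)\mapsto(x,Y_0(x,\xi))$.

Let $\chi_0(x,\xi)\ge0$ be smooth, nonzero and compactly supported in that product. Put $\bar\chi=\int\chi_0\,d\xi$, $\eta=\Phi'(U)\operatorname{div}(\bar\chi e)$, and
$$Y_a:=Y_0-a\operatorname{div}_x(\chi_0e)-\tfrac12a^2\eta\,\partial_\xi\chi_0.$$
For $|a|\le a_0$, with $a_0$ small, we have $\partial_\xi Y_a>0$. Define $X_a$ on $O$ by $X_a(x,Y_a(x,\xi))=\xi$, and let $X_a=X_0$ elsewhere. Let
$$J:=\chi_0(x,X_a)\,\big(\partial_yX_a,\ a\eta-\partial_eX_a\big)\ \text{ on }O,\qquad J:=0\ \text{ elsewhere}.$$
In $\operatorname{Div}J$ the terms containing $\partial_eX_a$ or $\partial_e\partial_yX_a$ cancel. What remains, evaluated at $\xi=X_a$, is
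$$\operatorname{Div}J=\partial_yX_a\,\big(\operatorname{div}_x(\chi_0e)+a\eta\,\partial_\xi\chi_0\big)=-\partial_yX_a\,\partial_aY_a=\partial_aX_a.$$
The substitution $\xi=X_a$ gives $\langle J_1\rangle=\bar\chi$. Hence $h[X_a]=a\eta$, and so the second factor in $J$ is orthogonal to $F[X_a]$. By (8), $\varsigma_i\eta>0$ on $\bar D_{i'}$. The family $a\mapsto X_{\varsigma_ia_0a}$ is therefore a piston. □

The next lemma is the central step. A piston can build an arbitrarily large profile in the other ball and return to its own initial position.

**Lemma 4.4.** *Let $(X_a)$ be a piston in $D_i$, and let $W_0,W_1$ be profiles in $D_{i'}$ with $\langle W_0\rangle=\langle W_1\rangle=0$. Then $X_a+W_0\rightsquigarrow X_a+W_1$ for $a=1$ and for $a=-1$.*

*Proof.* Let $W_s=(1-s)W_0+sW_1$, and put
$$J_1=\partial_eW_s,\qquad J_2=\int_0^y\big(W_1-W_0-\operatorname{div}_x(J_1e)\big)\,dy'.$$
The integrand has zero mean in $y$. So $J_2$ is periodic, and $\partial_sW_s=\operatorname{Div}J$. On $D_{i'}\times\mathbb T$,
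$$F^\pm:=F[X_{\pm1}+W_s]=(\partial_eW_s\mp\eta,\ \partial_yW_s).$$

We first split $J=J^++J^-$, with $J^\pm$ supported over $D_{i'}$ and aligned with $F^\pm$. By a partition of unity it suffices to do so near each point of $\operatorname{supp}J$. There are two cases.

- Suppose that $\partial_yW_s\ne0$ or $|\partial_eW_s|<\eta$ at the point. Take $R=(-1,\partial_eW_s/\partial_yW_s)$ or $R=(-1,0)$, respectively. Then $R\cdot F^+>0>R\cdot F^-$, and we write $J=(J+\Lambda R)+(-\Lambda R)$ with a large constant $\Lambda$.
- Otherwise $J\cdot(F^++F^-)=2(\partial_eW_s)^2>0$. Then $J\cdot F^+>0$ or $J\cdot F^->0$, and we assign all of $J$ to the corresponding part.

Next, let $\chi_1\in C_c^\infty(D_{i'})$ be nonnegative and nonzero, with support in an open set over which $W_0$ and $W_1$ vanish. There $F^\pm=(\mp\eta,0)$. Replacing $J^\pm$ by $J^\pm\mp\Lambda(\chi_1,0)$ therefore preserves both the sum and the alignment. By (8) and $\varsigma_{i'}=-\varsigma_i$, a large $\Lambda$ gives
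$$\varsigma_i\,h[\operatorname{Div}J^+]>0\quad\text{on }\bar D_i,\text{ for all }s.\tag{11}$$

Now let the two parts act separately:
$$W(s,s'):=W_0+\int_0^s\operatorname{Div}J^++\int_0^{s'}\operatorname{Div}J^-=W_{s'}+\int_{s'}^s\operatorname{Div}J^+.$$
This profile differs from both $W_s$ and $W_{s'}$ by $O(|s-s'|)$ in $C^1$. Consider the states $X_a+W(s,s')$ with $|s-s'|\le\delta:=1/(2n)$, where $n$ is large. By Lemma 4.1, we may increase $s$ when $a=1$, and we may increase $s'$ when $a=-1$. By (11), $\varsigma_ih[W(s,s')]$ has the sign of $s-s'$ on $\bar D_i$. So by (10) we may decrease $a$ when $s>s'$ and increase it when $s<s'$.

In terms of $(a;s,s')$, the following chain is therefore allowed:
$$\begin{aligned}(1;s,s)&\rightsquigarrow(1;s+\delta,s)\rightsquigarrow(-1;s+\delta,s)\rightsquigarrow(-1;s+\delta,s+2\delta)\\&\rightsquigarrow(1;s+\delta,s+2\delta)\rightsquigarrow(1;s+2\delta,s+2\delta).\end{aligned}$$
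Repeating it $n$ times proves the claim for $a=1$. For $a=-1$, exchange the roles of $s$ and $s'$ and reverse the signs of $a$. □

**Proposition 4.5.** *There is a profile $W_*\ne0$ such that*
$$\tfrac12W_*(x,y)\rightsquigarrow W_*\qquad\text{and}\qquad\tfrac12W_*(x,2y)\rightsquigarrow W_*.$$

*Proof.* Let $X$ be a piston in $D_i$, let $X'$ be a piston in $D_{i'}$, and let $a=\pm1$. Then
$$X_a\rightsquigarrow X_a+X_0'\rightsquigarrow X_a+X'_{\varsigma_ia}\rightsquigarrow X_0+X'_{\varsigma_ia}\rightsquigarrow X'_{\varsigma_ia}.$$
The first and last steps are Lemma 4.4. The second is (10) for $X'$, since $\varsigma_ia\,\varsigma_{i'}h[X_a]=-\eta<0$ on $\bar D_{i'}$. The third is (10) for $X$, since $-a\,\varsigma_ih[X'_{\varsigma_ia}]=-\eta'<0$ on $\bar D_i$, where $\eta'$ is the function belonging to $X'$.

Now let $X,\tilde X$ be any pistons in $D_1$, and let $X'$ be one in $D_2$. Four applications give
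$$\tilde X_1\rightsquigarrow X_1'\rightsquigarrow X_{-1}\rightsquigarrow X'_{-1}\rightsquigarrow X_1.$$
Take $W_*=X_1$ and $\tilde X_a(x,y)=\frac12X_a(x,ly)$ with $l=1,2$. This is a piston, with $\chi$ and $\Theta$ replaced by $\frac12\chi(x,ly)$ and $(\Theta_1,\Theta_2/l)(x,ly)$. Finally, $W_*\ne0$ because $h[W_*]\ne0$. □

## 5. Construction of the two solutions

Fix the two finite lists of moves given by Proposition 4.5. For a profile $W$, let $W^\kappa(x):=W(x,\psi(x)/\kappa)$, extended by zero outside $D$. Since $\partial_e\psi=0$, we have $\partial_e(W^\kappa)=(\partial_eW)^\kappa$. With $\delta\in(0,1]$ to be chosen, put
$$\kappa_n=2^{-\lfloor\sqrt n\rfloor},\qquad(\tau_n,\lambda_n)=\begin{cases}(n^{-2},\,2^{-n/2}),&\nu=0,\\(\delta\kappa_n^2,\,1),&\nu>0.\end{cases}$$
Then $\sum\tau_n<\infty$, and $2^{-n/2}$ tends to zero faster than any power of $\kappa_n\tau_n$. Unless stated otherwise, constants are independent of $n$, of $\delta$ and of the index $n_0$ introduced below.

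### 5.1. States that carry a move

**Lemma 5.1.** *Fix a move $(Q,d,\sigma)$ with $d=\iota(1,m\mu)$. Let $n$ be large, and write $\kappa=\kappa_n$ and $\lambda=\lambda_n$. There are feasible states $z_\alpha$, $0\le\alpha\le1$, smooth in $(\alpha,x)$, with $z_0=U_{1-\kappa^2}$ and the following properties. Here $\mathbf n=\nabla z_\alpha/|\nabla z_\alpha|$, and all estimates are uniform in $(\alpha,x)$.*

(i) *If $\nu=0$, then $z_\alpha-U$ and each of its derivatives in $(\alpha,x)$ are $O(\kappa)$. If $\nu>0$, then $z_\alpha-U$ and $\partial_\alpha z_\alpha$ are $O(\kappa^2)$, and $D_x^2z_\alpha=O(1)$.*

(ii) *At points $x$ where $\Phi(z_\alpha)-|\nabla z_\alpha|\le\lambda\kappa^3$, we have $x\in D$, the distance from $(x,\psi(x)/\kappa)$ to $Q$ is $o(1)$, and*
$$\mathbf n=e+O(\kappa),\qquad\mathbf n\cdot\nabla\psi=\kappa m\mu+O(\kappa^2).\tag{12}$$

(iii) *Let $\alpha=1$. On $\operatorname{supp}\sigma^\kappa$ we have $|\nabla z_1|=\Phi(z_1)$, and $\mathbf n$ agrees there with a field bounded in every $C^l(\bar D)$. Moreover,*
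$$\operatorname{div}(\iota\sigma^\kappa\mathbf n)=\big(\operatorname{Div}(\sigma d)+\kappa R\big)^\kappa$$
*for a profile $R$ bounded in every $C^l$.*

*Proof.* Let $q_Q\ge0$ be smooth on $\bar\Omega$ and vanish exactly on $B_Q$. Let $\omega$ be smooth, with $\omega(y)-y$ of period one and $0\le\omega'\le3/2$, and with $\omega'$ vanishing exactly on $A_Q$. This is possible because $A_Q$ has length at most $1/4$. Put $p=\lambda\kappa^2m\,\omega(\psi/\kappa)$. We define $z=z_\alpha$ by
$$z=(1-\alpha)\big(\kappa^2u_0+(1-\kappa^2)Z(z)\big)+\alpha\,\mathcal G(\tilde S-p),\qquad\tilde S:=S\big[\kappa m,\,(q-\kappa^2q_Q)\Phi(z)\big].\tag{13}$$

To solve (13), regard $\kappa\in\mathbb R$ and $p\in C(\bar B)$ as independent small parameters. The right-hand side is a smooth $H$-valued function of $(\alpha,\kappa,p,z)$, and it equals $Z(z)$ at $(\kappa,p)=0$. The implicit function theorem gives a smooth solution for all $\alpha\in[0,1]$, with
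$$z=U+\alpha(\mathrm{id}-\pi_U\mathcal S)^{-1}\big(\pi_U(\kappa m\psi-p)\big)+O(\kappa^2+|p|_{L^\infty}^2)\quad\text{in }H.$$
Our $p$ is $O(\kappa^2)$ if $\nu=0$, and it equals $\kappa m\psi+O(\kappa^2)$ if $\nu>0$. In both cases $z=U+\alpha\kappa mv_1+O(\kappa^2)$ in $H$. Consequently, in every $C^l$,
$$\tilde S=S_0+\kappa m(\psi+\alpha\psi_1)+O(\kappa^2),\qquad Z(z)=U+\alpha\kappa m\,\pi_U\psi_1+O(\kappa^2).\tag{14}$$
These Taylor expansions may be differentiated in $\alpha$. By (13), $z_\alpha$ is smooth and lies in $V$, and $z_0=U_{1-\kappa^2}$.

*Property* (i). If $\nu=0$, then $p=O(\kappa^2)$ in every $C^l$. If $\nu>0$, then $\psi_1=0$, and $\kappa m\psi-p$ is $\kappa^2$ times a fixed periodic function of $\psi/\kappa$. In either case (i) follows from (13) and (14).

*Feasibility.* We have $\nabla p=\lambda\kappa m\omega'\nabla\psi$, with $\omega'$ evaluated at $\psi/\kappa$. Using (14) and $\nabla S_0\cdot\nabla\psi=0$, we find
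$$|\nabla(\tilde S-p)|^2=(q-\kappa^2q_Q)^2\Phi(z)^2-\lambda\kappa^2m^2\omega'\Big[(2-\lambda\omega')|\nabla\psi|^2+2\alpha\nabla\psi_1\cdot\nabla\psi+O(\kappa)\Big].$$
The bracket is at least $|\nabla\psi|^2/4+O(\kappa)\ge c$. Therefore
$$|\nabla(\tilde S-p)|\le q\Phi(z)-c\lambda\kappa^2(q_Q+\omega').$$
The function multiplied by $1-\alpha$ in (13) has gradient of length at most $\Phi(z)-c_0\kappa^2$. By (6) and convexity,
$$\Phi(z)-|\nabla z|\ge c\lambda\kappa^2\,(1-\alpha+q_Q+\omega')\quad\text{on }B.\tag{15}$$
Outside $B$ the left-hand side is at least $c_0$. So $z$ is feasible.

*Property* (ii). At the points in question, (15) shows that $1-\alpha$, $q_Q$ and $\omega'$ are $O(\kappa)$. This gives the statement about the distance, and in particular $x\in D$. On $D$ we have $\mathcal G(\tilde S-p)=\tilde S-p$. Hence $\nabla z=\nabla S_0+\kappa m\nabla(\psi+\psi_1)+O(\kappa^2)$, which implies (12).

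*Property* (iii). If $\alpha=1$ and $(x,\psi(x)/\kappa)\in Q$, then $q=1$ and $q_Q=\omega'=0$. Thus $\nabla z=\nabla\tilde S$, which has length $\Phi(z)$, and $\mathbf n=\tilde{\mathbf n}:=\nabla\tilde S/|\nabla\tilde S|$. By (14), $\tilde{\mathbf n}$ satisfies (12) in every $C^l(\bar D)$. It remains to insert this into
$$\operatorname{div}(\sigma^\kappa\tilde{\mathbf n})=\big(\operatorname{div}_x(\sigma\tilde{\mathbf n})+\kappa^{-1}(\tilde{\mathbf n}\cdot\nabla\psi)\,\partial_y\sigma\big)^\kappa.\qquad\square$$

### 5.2. The time schedule

Let $t_*=T/3$ and $t_n=t_*+\sum_{l\ge n}\tau_l$. Take $n_0$ so large that $t_{n_0}<2T/3$ and that Lemma 5.1 applies to all our moves for $n\ge n_0$. For $n\ge n_0$ we call $[t_{n+1},t_n]$ *stage $n$*. The stages accumulate at $t_*$ from the right.

We define a state $z(t)$, a switch $\xi(t)\in[0,1]$ and a flux $P(t)$. Unless specified otherwise, $\xi=0$ and $P=0$. Each transition of a parameter uses a rescaled copy of one smooth monotone function that is constant near the ends of its interval.

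On $[0,t_*]$ let $z=U_\vartheta$, with $\vartheta$ going from $0$ to $1$. On $[t_{n_0},T]$ let $z=U_{1-\kappa_{n_0}^2}$.

In stage $n$ we use the list of moves that leads from $\frac12W_*(x,y\kappa_n/\kappa_{n+1})$ to $W_*$; note that $\kappa_n/\kappa_{n+1}\in\{1,2\}$. The stage is divided into phases of equal length. In the first phase $z=U_\vartheta$, with $\vartheta$ going from $1-\kappa_{n+1}^2$ to $1-\kappa_n^2$. Then each move of the list occupies five phases:

1. $\xi$ goes from $0$ to $(1+\iota)/2$, while $z=U_{1-\kappa_n^2}$.
2. $z=z_\alpha$, with $\alpha$ going from $0$ to $1$.
3. $z=z_1$, a parameter $s(t)$ goes from $0$ to $1$, and $P=2^{-n}s'(t)\,\iota\,\sigma^{\kappa_n}\mathbf n$.
4. $\alpha$ returns to $0$.
5. $\xi$ returns to $0$.

Let $W(t)$ be the current profile in stage $n$. It follows the segment in (9), with parameter $s(t)$, during each phase 3, and it is constant during the other phases. Put $\bar w(t)=2^{-n}W(t)^{\kappa_n}$. Consecutive stages fit together, since both give $\bar w(t_{n+1})=2^{-n-1}W_*^{\kappa_{n+1}}$. Also $\bar w(t)\to0$ uniformly as $t\downarrow t_*$.

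By Lemma 5.1(iii) and the decay of $2^{-n}$, all derivatives of $P$ tend to zero as $t\downarrow t_*$. Hence $P$ is smooth, with compact support in $\mathrm I\times\Omega$. Let $w\in C^\infty([0,T]\times\bar\Omega)$ be the solution of
$$\partial_tw-\nu\Delta w=\operatorname{div}P,\qquad w(0)=0,\qquad w|_{\partial\Omega}=0.\tag{16}$$

**Lemma 5.2.** *Let $\delta_0=\nu\delta+\kappa_{n_0}$ and $\tilde w=w-\bar w$. In stage $n$,*
$$|\tilde w|_{L^\infty(\Omega)}+\kappa_n|\nabla\tilde w|_{L^\infty(\Omega)}+|\partial_e\tilde w|_{L^\infty(D)}\le C\delta_02^{-n}.\tag{17}$$
*Moreover, $|w|_{C^1(\bar\Omega)}\le C2^{-n}/\kappa_n$ in stage $n$, and the same bound holds on $[t_{n_0},T]$ with $n=n_0$.*

*Proof.* Let $G$ be a profile with $|G|_{C^3}\le1$, let $0<\kappa\le1$, and let $v(t)=e^{\nu t\Delta}G^\kappa$, with Dirichlet boundary conditions. We claim that, for $t\le T$,
$$|v|+\kappa|\nabla v|\le C\ \text{ on }\Omega,\qquad|\partial_ev|\le C(1+\nu t\kappa^{-2})\ \text{ on }D.\tag{18}$$
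This is clear if $\nu=0$. If $\nu>0$, the maximum principle gives $|v|\le1$. The Schauder estimate for the Dirichlet problem [10, Theorem IV.5.2] applies because $G^\kappa$ has compact support. It gives
$$|v(t)|_{C^{2,1/2}(\bar\Omega)}\le C|G^\kappa|_{C^{2,1/2}(\bar\Omega)}\le C\kappa^{-5/2}.$$
By interpolation, $|v(t)|_{C^l}\le C\kappa^{-l}$ for $l=1,2$. The function $\zeta\partial_ev$ is $O(1)$ at $t=0$, vanishes on $\partial\Omega$, and satisfies $|(\partial_t-\nu\Delta)(\zeta\partial_ev)|\le C\nu\kappa^{-2}$. The maximum principle now proves (18).

In stage $l$, Lemma 5.1(iii) and the choice of $\tau_l$ give
$$(\partial_t-\nu\Delta)\tilde w=(\operatorname{div}P-\partial_t\bar w)+\nu\Delta\bar w=\frac{2^{-l}}{\tau_l}(\kappa_l+\nu\delta)\,G(t)^{\kappa_l},$$
with profiles $G(t)$ bounded in $C^3$. Let $t$ lie in stage $n$, and let $t'\le t$ lie in stage $l\ge n$. Then
$$t-t'\le(l-n+1)\tau_n,\qquad\kappa_n/\kappa_l\le2^{1+\sqrt{l-n}}.$$
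By Duhamel's formula and (18), the left-hand side of (17) is at most
$$C\delta_0\sum_{l\ge n}2^{-l}(l-n+1)\,4^{1+\sqrt{l-n}}\le C\delta_02^{-n}.$$
Likewise $\operatorname{div}P=2^{-l}\tau_l^{-1}G(t)^{\kappa_l}$ in stage $l$, with other bounded profiles $G(t)$. Hence $|w|_{C^1}\le C\sum_{l\ge n}2^{-l}/\kappa_l$, which gives the last assertion. □

### 5.3. Proof of Theorem 3.1

Define
$$u_1:=z-\xi w,\qquad u_2:=z+(1-\xi)w.$$

*Feasibility.* For $t\le t_*$ both functions equal $U_\vartheta$, which is feasible. In stage $n$, Lemma 5.2 shows that passing from $z$ to $u_i$ changes the gradient and the bound by $O(2^{-n}/\kappa_n)=o(\lambda_n\kappa_n^3)$. For large $n_0$, the constraint therefore holds wherever $\Phi(z)-|\nabla z|>\lambda_n\kappa_n^3$. By (7), this covers all points outside phases 2–4. The same argument covers $[t_{n_0},T]$.

In phases 2–4 of a move, one of the $u_i$ equals $z$, which is feasible, and the other equals $z-\iota w$. It remains to check the latter at the points of Lemma 5.1(ii). Write $\kappa=\kappa_n$. At these points $|\nabla z|\ge c$, and Taylor's formula gives
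$$\Phi(z-\iota w)-|\nabla(z-\iota w)|\ge\iota\big(\mathbf n\cdot\nabla w-\Phi'(z)w\big)-C4^{-n}\kappa^{-2}.\tag{19}$$
By (12) and (17),
$$\mathbf n\cdot\nabla w=2^{-n}\big((\partial_eW+m\mu\,\partial_yW)^\kappa+O(\delta_0)\big).$$
To evaluate $\Phi'(z)w$, write $W-\langle W\rangle=\partial_yG$ with a profile $G$. Then
$$(\partial_yG)^\kappa=\kappa\,\frac{\nabla\psi}{|\nabla\psi|^2}\cdot\big(\nabla(G^\kappa)-(\nabla_xG)^\kappa\big).$$
Integration by parts and H2 give $\Phi'(U)W^\kappa=h[W]+O(\kappa)$. Since $z-U=O(\kappa)$, it follows from (17) that $\Phi'(z)w=2^{-n}(h[W]+O(\delta_0))$. Thus the right-hand side of (19) is at least
$$2^{-n}\Big((d\cdot F[W])\big(x,\psi(x)/\kappa\big)-C\delta_0\Big).$$

There are only finitely many moves. So by (9) there is $c_1>0$ such that $d\cdot F[W]\ge c_1$ on a fixed neighbourhood of $Q$, throughout phases 2–4 of every move. For large $n_0$ this neighbourhood contains $(x,\psi(x)/\kappa)$, by Lemma 5.1(ii). Choose $\delta$ small and then $n_0$ large, so that $C\delta_0<c_1$. Then $u_1(t)$ and $u_2(t)$ are feasible for all $t$.

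*The inequality.* Write $P=P_2-P_1$, where $P_2=P$ during moves with $\iota=1$, $P_1=-P$ during moves with $\iota=-1$, and each is zero otherwise. By (16) we may define
$$f:=\partial_tu_1-\nu\Delta u_1-\operatorname{div}P_1=\partial_tu_2-\nu\Delta u_2-\operatorname{div}P_2.$$
Where $P_i\ne0$, the choice of $\xi$ gives $u_i=z$. There $P_i=|P_i|\mathbf n$ and $\mathbf n\cdot\nabla u_i=\Phi(u_i)$, by Lemma 5.1(iii). For $v\in\mathbf K(\Phi(u_i(t)))$, the left-hand side of (P) therefore equals
$$\int_\Omega P_i\cdot\nabla(u_i-v)\,dx=\int_\Omega|P_i|\big(\Phi(u_i)-\mathbf n\cdot\nabla v\big)\,dx\ge0.$$
Both functions start from $u_0$. They are distinct for small $\delta_0$, because
$$u_2(t_n)-u_1(t_n)=2^{-n}\big(W_*^{\kappa_n}+O(\delta_0)\big),\qquad\sup|W_*^{\kappa_n}|\to\sup|W_*|>0.$$

*Regularity.* All functions are smooth for $t\ne t_*$, and $z=U$ just before $t_*$.

Let $\nu=0$. By Lemma 5.1(i), each derivative of $z-U$ in stage $n$ is bounded by $\kappa_n$ times a polynomial in $n$. Each derivative of $w$, $\xi w$ and $P_i$ is $O(2^{-n/2})$ there. All these bounds tend to zero, so $u_1$, $u_2$ and $f$ are smooth across $t_*$.

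Let $\nu>0$. Lemma 5.1(i) shows that $z$ is continuous at $t_*$, with $|\partial_tz|\le C/\delta$ and $|D_x^2z|\le C$. The function $w$ is smooth. In stage $n$, both $\xi'w$ and $\operatorname{div}P_i$ are $O(2^{-n}/\tau_n)$. Hence $\partial_tu_i$, $D_x^2u_i$ and $f$ are bounded. In both cases $u_i\in H^1(\mathrm I;H)$, so $u_1$ and $u_2$ solve (P).

*Size of $f$.* Outside $(t_*,t_{n_0})$ we have
$$f+\nu\Delta u_0=\vartheta'\,\partial_\vartheta U_\vartheta-\nu\Delta(U_\vartheta-u_0).$$
By (7), this part has norm less than $\varepsilon/2$ in $L^2(\mathrm I;V')$ if $\rho$ was fixed small enough. On $(t_*,t_{n_0})$,
$$f=\partial_tz-\nu\Delta z-\xi'w-\xi\operatorname{div}P-\operatorname{div}P_1.$$
For fixed $\rho$ and $\delta$ this is bounded independently of $n_0$, while $t_{n_0}-t_*\to0$ as $n_0\to\infty$. A further increase of $n_0$ completes the proof. □

## 6. Discussion and further research

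For smooth, weakly coupled bounds $\Gamma(u(t))\phi$, Corollary 3.3 answers the question of [7] on causal constraints, for the Laplacian and for the model without diffusion. There is no conflict with the contraction theorem of [7], in which $\Gamma(u)$ is constant in time. The solutions constructed here have bounds whose difference oscillates infinitely often near $t_*$. For the same reason, unique solvability of problems in which the bound is frozen on short time intervals does not pass to the causal limit.

Several questions remain open. For $\nu>0$ the moves must be faster than diffusion on the scale $\kappa_n$, and the construction only gives a bounded forcing term. We do not know whether a smooth one is possible. For non-separated bounds, condition (1) is sufficient for non-uniqueness, and we have not proved a converse. The $p$-Laplacian with $p\ne2$ is not treated. Finally, Theorem 3.2 suggests a vanishing time lag as a selection principle for separated bounds, and it is not known whether the lagged solutions have a unique limit.
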